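# PAC Learning Higher-order Concepts without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether learning from a predicate rewrite system requires a search through the space $S$ of predicates it generates. We consider all finite systems built from tests, projections, conjunction and existential quantification over sets. When quantifier depth is bounded and $\log|S|$ exceeds every polylogarithm of the input size, decision stumps, shallow decision trees and rule sets are shown to be improperly PAC learnable in time $|S|^{o(1)}$. If the system mentions the quantifier a fixed number $q$ of times, the time is $\exp(\tilde O((\log|S|)^{1-1/(2q+2)}))$. For rule sets this exponent is optimal, for every $q$, among all methods that fit a halfspace over fixed features. We also determine the size of $S$ at which statistical query learners can first avoid exhaustive search.

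## 1 Introduction

Symbolic learners usually work by searching a space of logical expressions. In Lloyd's higher-order setting [15], this is the space $S_\rightarrowtail$ generated by a predicate rewrite system $\rightarrowtail$. Ng [16] shows that Rivest's algorithm [19] learns decision lists over $S_\rightarrowtail$ in time polynomial in $|S_\rightarrowtail|$, and remarks that even a single decision stump calls for an exhaustive search. Since $S_\rightarrowtail$ can be exponentially larger than $\rightarrowtail$, it is worth knowing whether the search is really needed.

The predicates in Ng's running example are tree-shaped conjunctive queries. Polynomial-time learning of such queries is known to be hard in various senses; see [12], [13] and [9]. Recent algorithms for the corresponding description logics control the sample size and leave the search to a SAT solver [8], [11]. For propositional formulae, one can beat enumeration by writing the target as the sign of a low-degree polynomial [14]. Expanding the quantifiers does not carry this saving over to our setting, because the resulting formula grows with the sets in the data. I know of no earlier general bound for nested quantifiers that improves on $|S_\rightarrowtail|^{\Theta(1)}$.

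We will see that the search can be avoided if the hypothesis may lie outside the class being learned. The main observation is that the truth of a large predicate is determined by a linear combination of *counts* of patterns with much shorter descriptions. Write $H=\log|S_\rightarrowtail|$ and $n$ for the input size. Let $d$ be the quantifier depth and $q$ the number of occurrences of the quantifier in $\rightarrowtail$.

1. Stumps, trees of fixed depth and rule sets are learnable in time $|S_\rightarrowtail|^{o(1)}\mathrm{poly}(n)$ whenever $(d+1)\log\log n=o(\log H)$. For fixed $q$, it is enough that $H=\omega(\log^{q+1}n)$ for stumps and $H=\omega(\log^{q+2}n)$ for rule sets (Propositions 6 and 7).
2. All three conditions are sharp for statistical query learners (Proposition 8).
3. For fixed $q$ and $n=\mathrm{poly}(H)$, all rule sets are halfspaces over $\exp(O(H^{1-1/(2q+2)}\log H))$ features. No choice of features achieves a smaller exponent (Proposition 12).

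The setting is described in §2 and the results are proved in §3. Their relation to earlier techniques is discussed in §4.

## 2 Existential Predicates in Higher-order Logic

### 2.1 Representation of Individuals

Types are built from base types, including the booleans $\Omega$, by forming tuples and sets. An individual is a closed term of some type $\alpha$. We view it as a tree in which the children of a tuple are its components and the children of a set are its elements. A *path* is a possibly empty composition of projections. Truth values are identified with 0 and 1, and logarithms are to base 2.

### 2.2 Predicate Construction

**Definition 1.** *An* existential predicate *is a well-typed term generated by*
$$p::=t\ \mid\ proj_i\circ p\ \mid\ \wedge_k\,p_1\ldots p_k\ \mid\ setExists_1\,p .$$
*Here $k\ge2$, and $t$ ranges over primitive tests, such as the always-true test $top$ and the tests $(=C)$. An* existential rewrite system *is a finite set of rewrites $p\rightarrowtail p'$ whose head $p$ and body $p'$ are existential predicates of the same type.*

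The predicate $proj_i\circ p$ applies $p$ to the $i$th component of a tuple, and $setExists_1\,p$ holds of a set iff some element satisfies $p$. Primitive tests are arbitrary, provided they share a polynomial time bound. A polymorphic rewrite is listed once for each type at which it is used.

We write $p\Rightarrow p'$ if $p'$ is obtained from $p$ by replacing a head by its body zero or more times. The space $S=S_\rightarrowtail$ consists of the predicates derivable from an initial predicate, which is $top$ unless stated otherwise. As in [16], $S$ is assumed finite.

*Example 2.* Let $Cell=\Omega^m$, $\tau_0=Cell$ and $\tau_{i+1}=\{\tau_i^k\}$. For a tuple type with $k$ components, abbreviate $\wedge_k(proj_1\circ top)\ldots(proj_k\circ top)$ to $all$. On individuals of type $\tau_q$, take the rewrites
$$top\rightarrowtail setExists_1\,all\quad\text{on }\tau_1,\ldots,\tau_q,\qquad top\rightarrowtail proj_j\circ(=\top)\quad\text{on }Cell,\ j\le m.$$
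For $q=1$ this is a version of the Keys problem of [16], with $k$ attributes per key. By induction, $m^{k^q}\le|S|\le(m+2)^{k^q}$.

The following parameters are used throughout.

- $n$ bounds the sizes of $\rightarrowtail$, of $\alpha$, of the individuals and of the predicates in $S$.
- $\lambda=\log n$ and $H=\log|S|$. We assume $\lambda,H\ge2$. Counting strings gives $H\le n^2$.
- $d$ is the greatest nesting depth of $setExists_1$ in a predicate of $S$. It is at most the nesting depth of sets in $\alpha$.
- $q$ is the number of occurrences of $setExists_1$ in the bodies of $\rightarrowtail$.

The class $k$-DT($\rightarrowtail$) consists of decision trees of depth at most $k$ with tests from $S$. The class $k$-DL($\rightarrowtail$) consists of decision lists whose tests are conjunctions of at most $k$ predicates from $S$. A *rule set* is a disjunction of at most $n$ predicates from $S$.

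## 3 PAC Learnability without Exhaustive Search

After recalling the learning model in §3.1, we construct our features in §3.2 and show in §3.3 how a predicate is expressed in terms of them. The learning results follow in §3.4, and the lower bounds in §3.5 and §3.6.

### 3.1 PAC Learning

The learner is given $\rightarrowtail$, the parameters above, and independent examples drawn from an arbitrary distribution and labelled by the target. With probability $1-\delta$, it must return a hypothesis with error at most $\epsilon$. The hypothesis must be evaluable within the learner's time bound. The learner is *proper* if the hypothesis always belongs to the target class.

Suppose every target is a halfspace over the same $r$ integer-valued features. Linear programming then learns the class in time polynomial in $r$, $1/\epsilon$, $\log(1/\delta)$ and the cost of evaluating the features [4]. Halfspaces can also be learned from polynomially many statistical queries [2], that is, from estimates of expectations over labelled examples. It therefore suffices to find a small set of features.

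### 3.2 Counting Features

In §3.2–§3.4 we take conjunctions to be binary. To arrange this, replace each $\wedge_k$ by a chain of $k-1$ fresh binary symbols, all meaning conjunction. This preserves derivations and at most doubles sizes.

Let $Q$ be the set of subpredicates of the bodies and of the initial predicate. For $u,u'\in Q$, put
$$L(u)=\{p:u\Rightarrow p\},\qquad K(u,u')=\{C:u\Rightarrow C[u']\},$$
where $C$ ranges over predicates with one hole $\square$.

These sets are generated by a tree grammar, as in [5]. Suppose $u\Rightarrow f(p_1,\ldots,p_k)$. Take the body of the last rewrite applied at the root, or $u$ itself if there is none. This is a predicate $f(u_1,\ldots,u_k)\in Q$ such that
$$u\Rightarrow f(u_1,\ldots,u_k)\quad\text{and}\quad u_i\Rightarrow p_i\ \text{ for all }i.\tag{1}$$
Taking unions over the members $f(u_1,\ldots,u_k)$ of $Q$ derivable from $u$, we get
$$L(u)=\bigcup f(L(u_1),\ldots,L(u_k)),$$
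$$K(u,u')=\{\square:u\Rightarrow u'\}\cup\bigcup\bigcup_i f(L(u_1),\ldots,K(u_i,u'),\ldots,L(u_k)).$$
These equations can be written down in polynomial time. Indeed, on $Q$ together with the subpredicates of heads, $\Rightarrow$ is the least preorder that contains the rewrites and relates $f(u_1,\ldots,u_k)$ to $f(u'_1,\ldots,u'_k)$ whenever it relates their arguments. This follows by induction, splitting a derivation at its root steps.

Fix a budget $E$. Starting from empty lists, iterate the equations $n$ times, keeping only terms of size at most $n$ and at most $2^E$ terms per list. This takes time $2^{O(E)}\mathrm{poly}(n)$. A set with at most $2^E$ members, all of size at most $n$, is listed completely, because every set contributing to it has the same two properties.

The *library* consists of the primitive tests in $Q$ and the members of these $O(n^2)$ lists, with holes filled by $top$. A primitive test has cost 0. A member of a list of length $l$ has cost $\lceil\log l\rceil$.

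**Definition 3.** *A* frame *is a rooted tree whose edges are labelled by paths leading to sets. A* placement *in an individual $x$ maps the root to $x$. It maps every other node to an element of the set reached from its parent's image along the path on the edge.*

*A* probe *consists of a frame node, a path and a library predicate. It holds under a placement if the predicate holds of the term reached along the path from the node's image.*

*A* feature *consists of a frame and a collection of probes, all well typed. Its value at $x$ is the number of placements under which all its probes hold.*

A probe costs $\lambda$ plus the cost of its predicate. A feature whose frame has $h$ edges costs $h\lambda$ plus the costs of its probes. Let $\Phi_E$ be the set of features of cost at most $E$.

Each type has at most $n$ paths, so a member of $\Phi_E$ can be described in $O(E)$ bits. Its frame has at most $n^h\le2^E$ placements. Thus $|\Phi_E|=2^{O(E)}$, and all the features can be evaluated in time $2^{O(E)}\mathrm{poly}(n)$.

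### 3.3 Cutting a Predicate

Fix $p\in S$, and write $p_v$ for the subpredicate at node $v$. Applying (1) from the root downwards labels each node $v$ with some $u_v\in Q$ that has the same leading symbol as $p_v$. If this symbol is $f$ and the children of $v$ are $v_1,\ldots,v_k$, then
$$u_v\Rightarrow f(u_{v_1},\ldots,u_{v_k})\Rightarrow p_v.$$
Every member of $L(u_v)$ occurs inside a member of $S$, so it has size at most $n$. Define the *weight* of $v$ to be $w(v)=\log|L(u_v)|$. Call $v$ *existential* if its symbol is $setExists_1$. We need four facts.

**(W1)** The root has weight at most $H$, and the weight of a node is at least the sum of the weights of its children.

**(W2)** The existential nodes have total weight at most $dH$. This follows from (W1), since those at a given quantifier depth form an antichain.

**(W3)** The existential nodes have at most $q$ distinct labels, and hence at most $q$ distinct weights. Nested nodes have different labels because $S$ is finite, so $d\le q$.

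**(W4)** If $p_v=C[p_{v'}]$, then $C\in K(u_v,u_{v'})$ and $|K(u_v,u_{v'})|\le n2^{w(v)-w(v')}$. To see this, fix the position of the hole in prefix order. The map $(C',t)\mapsto C'[t]$, for $t\in L(u_{v'})$, is then an injection into $L(u_v)$.

Given $\lambda\le b\le a\le H$, call an existential node *heavy* if its weight exceeds $a$, and *medium* if its weight lies in $(b,a]$. Let $h$ be the number of heavy nodes and $\mu$ the total weight of the medium nodes.

**Proposition 4.** *Suppose $E\ge\max(3\mu,4b)$. There are a frame with $h$ edges, probes $m_1,m_2,\ldots$ of total cost at most $3\mu$, and probes $c_1,\ldots,c_M$ of cost at most $4b$ each, such that $M\le6H/b+3h$ and $p$ holds of $x$ iff all these probes hold under some placement in $x$.*

*Proof.* Let $U$ be the set of nodes of weight greater than $b$ that have no medium proper ancestor. By (W1), $U$ is closed under taking ancestors and contains all heavy nodes. If $U$ is empty, $p$ itself is the only probe needed. Assume otherwise.

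The frame consists of a new root and the heavy nodes, ordered by ancestry. Consider a node of $p$ whose existential proper ancestors are all heavy. Its *anchor* is the nearest such ancestor, or the frame root if there is none, together with the intervening projections. The anchors of heavy nodes label the frame edges. Each probe below is attached at the anchor of the node it comes from.

Call $v\in U$ *special* if one of the following holds:

1. $v$ is heavy;
2. the number of children of $v$ in $U$ is not one;
3. $v$ has a unique child $v'$ in $U$, and $\lfloor w(v)/b\rfloor>\lfloor w(v')/b\rfloor$.

For each $v\in U$, subtract from $\lfloor w(v)/b\rfloor$ the corresponding quantities for its children in $U$. The differences are nonnegative by (W1), and their sum is at most $H/b$. Each leaf of $U$ and each node of the third kind contributes at least one. There are fewer branching nodes than leaves, so at most $2H/b+h$ nodes are special.

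Medium nodes in $U$ are leaves of $U$. The nonspecial nodes are therefore projections and conjunctions, and they form maximal chains, each followed by its own special node. Suppose a chain starts at $v$ and is followed by $v'$, and write $p_v=C[p_{v'}]$. The hole of $C$ lies under no quantifier. Hence $p_v$ is equivalent to the conjunction of $C[top]$ with $p_{v'}$ at its anchor. Since $w(v)-w(v')<b$, (W4) makes $C[top]$ a probe of cost at most $2\lambda+b+1\le4b$.

Now consider a special node $v$. If it is medium, take $p_v$ as one of the $m_i$, at cost at most $\lambda+w(v)+1\le3w(v)$. If it is a primitive test, take it as one of the $c_j$. Otherwise, take the subpredicate at each child outside $U$ as one of the $c_j$. Such a child has weight at most $b$.

Each special node accounts for at most three of the $c_j$, counting the chain above it. We have expressed $p$ using the probes, conjunction and the heavy quantifiers. Moving these quantifiers to the front gives the claim. □

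We next replace the conjunction of the $c_j$ by a polynomial. For $0<\eta\le1/3$, the conjunction of $M$ bits is approximated on $\{0,1\}^M$ to within $\eta$ by a polynomial of degree $O(\sqrt{M\log(1/\eta)})$ [6].

Say that a function $P$ *tracks* $p$ if, for every $x$, $P(x)$ is within $n^{-2}$ of a nonnegative integer that is positive iff $p$ holds of $x$.

**Proposition 5.** *Let $b\ge\lambda$, $\rho\ge d+1$ and $a=\rho b\le H$. Then $p$ is tracked by a linear combination of features in $\Phi_E$, where*
$$E=O\Big(\mu+H\sqrt{(d+1)\lambda/\rho}\Big).$$

*Proof.* By (W2), $h\le dH/a$, so Proposition 4 gives $M\le9H/b$. Let $A$ be a multilinear polynomial approximating the conjunction of $M$ bits to within $n^{-h-2}$. Put
$$P(x)=\sum_\varphi A(c_1(\varphi),\ldots,c_M(\varphi))\prod_i m_i(\varphi),$$
where $\varphi$ ranges over the placements in $x$. There are at most $n^h$ placements, so $P(x)$ is within $n^{-2}$ of the number under which all probes hold. Thus $P$ tracks $p$.

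Expanding $A$ into monomials writes $P$ as a linear combination of features of cost
$$h\lambda+3\mu+O\big(b\sqrt{M(h+2)\lambda}\big).$$
Since $h+2\le(d+2)H/(\rho b)$, the last term is $O(H\sqrt{(d+1)\lambda/\rho})$. The first is at most $dH/\rho$, which obeys the same bound. □

### 3.4 Learnability of $k$-DT($\rightarrowtail$) and $k$-DL($\rightarrowtail$)

It remains to find a wide interval $(b,a]$ containing little existential weight. Define
$$\gamma=\min\left\{\frac{(d+1)\log\lambda}{\log H},\ \ \sqrt{d+1}\left(\frac{\lambda^{q+2}}{H}\right)^{1/(2q+2)}\right\}.$$

**Proposition 6.** *Fix $k$ and $\ell$. For every finite existential rewrite system, the following classes are PAC learnable in time $|S|^{O(\gamma)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$:*

1. *boolean functions of $\ell$ rule sets;*
2. *$k$-DT($\rightarrowtail$);*
3. *lists in $k$-DL($\rightarrowtail$) with at most $n$ nodes and at most $\ell$ changes of label.*

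*In each case, all targets are halfspaces over a common set of $|S|^{O(\gamma)}\mathrm{poly}(n)$ features.*

*Proof.* We first show that every $p\in S$ is tracked over $\Phi_E$ with $E=O(\lambda+\gamma H)$. If $\gamma\ge1/20$, this holds because $p$ itself is a probe of cost at most $\lambda+H+1$. So assume $\gamma<1/20$, and consider the intervals $I_i=(\lambda\rho^i,\lambda\rho^{i+1}]$.

Suppose $\gamma$ equals the second expression. Take $\rho=(H/\lambda)^{1/(q+1)}$. Then $\gamma=\sqrt{(d+1)\lambda/\rho}$, so $\rho\ge d+1$. By (W3), one of $I_0,\ldots,I_q$ contains no existential weight. Proposition 5 applies to it with $\mu=0$.

Suppose $\gamma$ equals the first expression. Take $\rho=\lambda^4$ and $J=\lfloor\log H/(5\log\lambda)\rfloor$. Then $d+1\le J\le\lambda$ and $\lambda\rho^J\le H$. By (W2), one of $I_0,\ldots,I_{J-1}$ has $\mu\le dH/J$. Also $\sqrt{(d+1)\lambda/\rho}\le1/J$. Proposition 5 gives $E=O((d+1)H/J)=O(\gamma H)$.

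Now take $\ell$ rule sets. Let $P_i$ be twice the sum of the functions tracking the members of the $i$th. Then $P_i\ge1$ where that rule set is true, and $|P_i|\le2/n$ where it is false. Put $B=2^\ell$. Enlarging $n$ if necessary, we have $2/n\le B^{-2}$.

For $I\subseteq\{1,\ldots,\ell\}$, let $\sigma_I=\pm1$ be the target's value when exactly the rule sets in $I$ are true. Consider
$$\sum_{I'}\sigma_{I'}\prod_{i\in I'}BP_i(x).$$
If $I$ is the set of true rule sets at $x$, each term with $I'\ne I$ is at most $1/B$ times the term for $I$ in absolute value. There are $B-1$ such terms, so the sum has sign $\sigma_I$. The target is therefore a halfspace over the $2^{O(\ell E)}$ products of at most $\ell$ features. This proves the first case, and the second is an instance of it.

For the third, take $\wedge_k\,top\ldots top$ as the initial predicate when $k\ge2$. This leaves $d$ and $q$ unchanged and multiplies $H$ and $n$ by constants. Each run of nodes with the same label is then a rule set. □

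A single predicate can be learned slightly faster.

**Proposition 7.** *The class 1-DT($\rightarrowtail$) is PAC learnable in time $|S|^{O(\gamma_1)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, where $\gamma_1=\sqrt{d+1}\,(\lambda^{q+1}/H)^{1/(2q+1)}$.*

*Proof.* We may assume $\gamma_1<1$. Put $\theta=(H/\lambda^{q+1})^{2/(2q+1)}$ and $\rho=\lambda\theta$. Then $\gamma_1=\sqrt{(d+1)/\theta}$ and $\lambda\rho^q=H/\sqrt\theta$.

If one of $I_0,\ldots,I_{q-1}$ contains no existential weight, apply Proposition 5. Otherwise, by (W3), every existential weight is at most $\lambda\rho^q$. Proposition 4 with $a=b=\lambda\rho^q$ then writes $p$ as a conjunction of boolean features of cost $O(\gamma_1H)$. A conjunction is a halfspace. □

### 3.5 When Exhaustive Search Is Needed

For fixed $q$, the exponent $\gamma_1$ tends to zero exactly when $H=\omega(\lambda^{q+1})$. The exponent $\gamma$ does so when $H=\omega(\lambda^{q+2})$. For arbitrary $q$, it does so when $(d+1)\log\lambda=o(\log H)$. We now show that these conditions are sharp for statistical query learners.

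We use the following result of [3]. If a class contains $N$ functions that are pairwise uncorrelated under some distribution, then reaching error $1/4$ takes $\Omega(N^{1/3})$ statistical queries of tolerance $N^{-1/3}$. Call a family of classes *SQ-exhaustive* if this applies with $N=|S|^{\Omega(1)}$.

**Proposition 8.** *Stumps are SQ-exhaustive for some families of existential rewrite systems with $H=\Theta(\lambda^{q+1})$, for each fixed $q\ge1$. The same holds for some families with $d\to\infty$ and $d\log\lambda=\Theta(\log H)$. Rule sets are SQ-exhaustive for some families with $H=\Theta(\lambda^{q+2})$, for each fixed $q\ge0$.*

*Proof.* Use Example 2 with $m=2^k$, and index the components of a cell by $\mathbb F_2^k$. The derivable predicates on $\tau_i$ that contain no $top$ can be written $p_\xi$, where $\xi\in\mathbb F_2^{k^{i+1}}$ lists the chosen cell components.

For $y\in\mathbb F_2^{k^{i+1}}$ and $c\in\mathbb F_2$, define an individual $x_i(y,c)$ as follows. Component $\xi$ of $x_0(y,c)$ is true iff $\langle\xi,y\rangle=c$. Splitting $y$ into $k$ equal parts, put
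$$x_{i+1}(y,c)=\{(x_i(y_1,c_1),\ldots,x_i(y_k,c_k)):c_1+\cdots+c_k=c\}.$$
By induction, $p_\xi$ holds of $x_i(y,c)$ iff $\langle\xi,y\rangle=c$. The $2^{k^{q+1}}$ predicates $p_\xi$ on $\tau_q$ are therefore pairwise uncorrelated on $x_q(y,1)$ for uniform $y$.

Here $d=q$ and $k^{q+1}\le H\le2k^{q+1}$. The individuals have size at most $(m+1)4^{kq}$, so we can take $\lambda=\Theta(k(q+1))$. Letting $k$ grow with $q$ fixed gives the first claim. Letting both grow with $q\le k$ gives the second.

For rule sets, use the type $(\tau_q\times\tau_q)^k$. Add $top\rightarrowtail all$ on this type, and $top\rightarrowtail proj_j\circ top$ for $j=1,2$ on pairs. Let the $j$th component of an individual be $(x_q(y_j,0),x_q(y_j,1))$. One predicate can now assert that $\langle\xi_j,y_j\rangle=c_j$ for all $j$. The disjunction over the $2^{k-1}\le n$ vectors $c$ of odd weight is a parity of $k^{q+2}$ bits, and $H=\Theta(k^{q+2})$. □

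**Note.** Ng's remark is also borne out for proper learners, by a reduction in the style of Haussler [12]. Take Example 2 with $q=1$ and $m=2$, so that predicates correspond to partial assignments to $k$ variables. Given a 3-CNF formula, form a negative example with one key per clause. An entry of that key is false iff the corresponding literal occurs in the clause. Form a positive example from the all-true key. A stump separates the two iff the formula is satisfiable. Since $|S|=3^k+1$, a proper learner running in time $|S|^{o(1)}\mathrm{poly}(n)$ would refute the randomized exponential time hypothesis.

### 3.6 The Number of Features Needed

We now show that the exponent $1-1/(2q+2)$ cannot be improved by any choice of features. The first step, which follows [18] and [20], turns features into a polynomial.

For $\xi\in\{1,\ldots,m\}^N$ and $y\in(\{0,1\}^m)^N$, let $y[\xi]\in\{0,1\}^N$ consist of bit $\xi_i$ of each $y_i$.

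**Proposition 9.** *Let $f:\{0,1\}^N\to\{0,1\}$ and $m\ge4N^2$. Suppose all the functions $y\mapsto f(y[\xi])$ are halfspaces over the same $r$ real-valued features. Then there is $P:\{0,1\}^N\to[-1,1]$ such that*

1. *$P\ge0$ on $f^{-1}(0)$ and $P\le0$ on $f^{-1}(1)$;*
2. *$\mathbb E|P|\ge1/(r+1)$ under the uniform distribution;*
3. *for each $D\ge1$, $P$ is within $2(N/\sqrt m)^D$ of a polynomial of degree less than $D$.*

*Proof.* The sign matrix $(-1)^{f(y[\xi])}$ has sign-rank at most $r+1$. By Forster's normalization theorem [10], its entries are the signs of inner products $\langle a_\xi,b_y\rangle$ of unit vectors satisfying $\mathbb E\langle a_\xi,b_y\rangle^2\ge1/(r+1)$. Put $P(z)=\mathbb E[\langle a_\xi,b_y\rangle\mid y[\xi]=z]$. Since $y[\xi]$ is uniform, the first two claims follow.

The Fourier coefficient of $P$ at a set $I$ is $\mathbb E_\xi\langle a_\xi,\hat b(\xi_I)\rangle$, where
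$$\hat b(\xi_I)=\mathbb E_y\,(-1)^{\sum_{i\in I}y[\xi]_i}\,b_y.$$
Distinct restrictions $\xi_I$ give distinct characters of $y$. By Parseval's identity and Cauchy–Schwarz, the coefficient has absolute value at most $m^{-|I|/2}$. Summing over $|I|\ge D$ gives the third claim. □

The hard function is a conjunction of formulae of $q+1$ different sizes, chosen so that no wide interval is free of weight. We use the following theorem of Sherstov [22, Theorem 1.4]. For all constants $\beta>0$ and $C\ge1$, there are polynomial-size CNF formulae on $l$ variables whose one-sided approximate degree at error $\eta=1/2-l^{-C}$ is $\Omega(l^{1-\beta})$. This is the least degree of a polynomial that lies in $[-\eta,\eta]$ on false inputs and is at least $1-\eta$ on true inputs.

By linear programming duality, there is a function $\psi$ of $\ell_1$-norm one that is orthogonal to all polynomials of lower degree, is nonnegative on the true inputs of the CNF, and has mass greater than $\eta$ there. Negate the CNF to obtain a DNF. The distributions $2\psi^-$ and $2\psi^+$ agree on low-degree polynomials. The first always satisfies the DNF, and the second does so with probability at most $2l^{-C}$.

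Fix $q\ge0$ and $0<\beta<1/4$. Let $G$ be a large even integer and $s=G^{q+1}$. For $i=1,\ldots,q+1$, *level $i$* consists of $G^i$ blocks of $s/G^i$ variables each, all disjoint. A block of level $i\le q$ carries the DNF above, with $C=4q+5$. A block of level $q+1$ carries its single variable. Let $f$ be the conjunction of all these formulae.

Each level thus has distributions $T_i,F_i,W_i$ on a block, with the following properties.

- The block's formula is always true under $T_i$ and always false under $F_i$.
- $T_i$ and $T_i'=(1-\varepsilon_i)F_i+\varepsilon_iW_i$ agree on polynomials of degree less than $D_i$.
- $D_i\ge cs^{1-\beta}/G^i$ for a constant $0<c\le1$, and $D_{q+1}=1$.
- $\varepsilon_i=s^{-4}$ for $i\le q$, and $\varepsilon_{q+1}=0$.

Let $T$ be the product of the $T_i$ over all blocks. Put
$$t=\lfloor\sqrt{G/2}\rfloor,\qquad D=\lfloor cts^{1-\beta}/G\rfloor=\Omega\big(s^{1-1/(2q+2)-\beta}\big).$$

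**Proposition 10.** *If $P$ has degree less than $D$ and $|P|\le1$ on $f^{-1}(0)$, then $|\mathbb E_TP|\le2s$.*

*Proof.* For a set $J$ of blocks of levels at most $q$, let $P_J$ be the expectation of $P$ when the blocks in $J$ are drawn from their $W_i$ and the others from their $T_i$, independently. Choose $J$ to maximize $s^{-2|J|}|P_J|$.

Let $i$ be the first level with at most half of its blocks in $J$, and put $g=G^{i-1}$. Among its blocks outside $J$, choose $g$ disjoint groups of $t^2$ blocks each. Modify the distribution defining $P_J$ by switching $j_l$ randomly chosen blocks of group $l$ from $T_i$ to $T'_i$. Let $R(j_1,\ldots,j_g)$ be the resulting expectation of $P$.

We have $D\le gtD_i$. A monomial of $P$ therefore has degree at least $D_i$ in fewer than $gt$ blocks, and its expectation depends only on which of those blocks are switched. Hence $R$ is a polynomial of total degree less than $gt$.

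Every univariate polynomial $u$ of degree less than $t$ satisfies
$$\sum_{j=0}^t c_ju(j^2)=0,\qquad c_0=1,\quad c_j=2(-1)^j\binom{2t}{t+j}\Big/\binom{2t}{t}\quad(j\ge1),$$
because the $2t$-th finite difference of $j\mapsto u(j^2)$ vanishes. Each monomial of $R$ has degree less than $t$ in some variable. It follows that
$$P_J=R(0)=-\sum_{(j_1,\ldots,j_g)\ne0}c_{j_1}\cdots c_{j_g}R(j_1^2,\ldots,j_g^2).$$

Suppose $e\ge1$ blocks are switched. If one of them is drawn from $F_i$, then $f=0$ and $|P|\le1$. Otherwise all are drawn from $W_i$. This is impossible for $i=q+1$. For $i\le q$ it has probability $s^{-4e}$, and the conditional expectation is at most $s^{2e}|P_J|$ in absolute value, by the choice of $J$. So $|R|\le1+s^{-2e}|P_J|$.

Since $|c_j|\le2$ and $2tg\le s$, we obtain
$$|P_J|\le(1+2t)^g+\big((1+2t/s^2)^g-1\big)|P_J|\le s^g+\tfrac12|P_J|.$$
Consequently $|P_\emptyset|\le s^{-2|J|}|P_J|\le2s^{g-2|J|}$. If $i=1$, then $g=1$. If $i>1$, then $J$ contains more than half of level $i-1$, so $2|J|>g$. In both cases $|P_\emptyset|\le2s$. □

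Let $f^\vee$ be the disjunction of $M=12sD$ copies of $f$ on disjoint variables. Call a distribution on $f^{-1}(0)$ *negative*.

**Proposition 11.** *Let $P$ have degree less than $D$, with $P\ge0$ where $f^\vee=0$ and $P\le2$ where $f^\vee=1$. Then $\mathbb E_{V^M}P\le4\cdot6^D$ for every negative $V$.*

*Proof.* By Proposition 10 and the Hahn–Banach theorem, $T$ agrees on polynomials of degree less than $D$ with a signed measure on $f^{-1}(0)$ of $\ell_1$-norm at most $2s$. Separate its positive and negative parts and normalize. This gives negative distributions $F,F'$ and a number $\kappa\in[1/(2s),1]$ such that $F$ and $\kappa T+(1-\kappa)F'$ agree on these polynomials.

Write $\phi(V)=\mathbb E_{V^M}P$, and let the negative distribution $V$ maximize $\phi$. Put $V_u=(1-u)F+uV$. The function $u\mapsto\phi(V_u)$ is a polynomial of degree less than $D$, since each monomial of $P$ involves fewer than $D$ copies.

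Replacing $F$ by $\kappa T+(1-\kappa)F'$ leaves $\phi(V_u)$ unchanged. For $0\le u\le1/2$, each copy is then drawn from $T$ with probability at least $1/(4s)$, and otherwise from a common negative distribution. If any copy is drawn from $T$, then $P\le2$. Therefore
$$0\le\phi(V_u)\le2+e^{-3D}\phi(V)\qquad(0\le u\le1/2).$$
By the extremal property of Chebyshev polynomials, the value at $u=1$ is at most $6^D$ times the maximum absolute value on $[0,1/2]$. Hence $\phi(V)\le2\cdot6^D+\phi(V)/2$. □

**Proposition 12.** *Fix $q\ge0$ and $\beta'>0$. There are existential rewrite systems with $q$ occurrences of $setExists_1$, $d\le1$, $n=\mathrm{poly}(H)$ and $H$ arbitrarily large, for which any set of features making all rule sets halfspaces has size at least*
$$\exp\big(H^{1-1/(2q+2)-\beta'}\big).$$

*Proof.* Let $N=M(q+1)s$ be the number of variables of $f^\vee$, and put $m=(12N)^2$. Take
$$Cell=\Omega^m,\qquad Bunch_i=\{Cell^{\,s/G^i}\},\qquad Record=Bunch_1^{G}\times\cdots\times Bunch_q^{G^q}\times Cell^{\,s},$$
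where $Record$ is a single tuple with one component per block. Individuals have type $Record^M$. The rewrites are

- $top\rightarrowtail proj_j\circ top$ on $Record^M$, for $j\le M$;
- $top\rightarrowtail all$ on $Record$;
- $top\rightarrowtail setExists_1\,all$ on each $Bunch_i$;
- $top\rightarrowtail proj_j\circ(=\top)$ on $Cell$, for $j\le m$.

Thus $H=\Theta(s\log s)$.

Encode $y\in(\{0,1\}^m)^N$ using one record for each copy of $f$. A block of level $q+1$ with variable $j$ becomes the cell $y_j$. Any other block becomes a bunch with one key for each consistent term of its DNF. In that key, the cell for variable $j$ is $y_j$ if the variable occurs positively in the term, the complement of $y_j$ if it occurs negatively, and all-true otherwise. These individuals have size $\mathrm{poly}(s)$.

Given $\xi$, take for each record the predicate that reads component $\xi_j$ of the cell for every variable $j$. The resulting rule set has value $f^\vee(y[\xi])$ on the encoding of $y$.

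Suppose $r$ features suffice. Proposition 9 gives a function $P$ and a polynomial $P'$ of degree less than $D$ with $|P-P'|\le\tau=2\cdot12^{-D}$. Apply Proposition 11 to $(P'+\tau)/\tau$, with $V$ uniform on $f^{-1}(0)$. It shows that the mean of $P$ over the inputs with $f^\vee=0$ is at most $4\tau6^D=8\cdot2^{-D}$.

Because of level $q+1$, a uniform input satisfies $f^\vee$ with probability at most $M2^{-s}\le M2^{-D}$. Hence
$$1/(r+1)\le\mathbb E|P|\le(8+M)2^{-D}.$$
Choosing $\beta<\beta'$ completes the proof. □

Finally, the limit on label changes in Proposition 6 cannot be dropped, even in the absence of quantifiers. The proof adapts Beigel's doubling argument [1].

**Proposition 13.** *There are existential rewrite systems with $q=0$, $n=\mathrm{poly}(H)$ and $H$ arbitrarily large, for which $|S|^{\Omega(1)}$ features are needed to make all lists in 1-DL($\rightarrowtail$) with at most $n$ nodes halfspaces.*

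*Proof.* Use the preceding system with $q=0$, $s=k$, $M=18k^4$, $N=kM$ and $m=(2N)^6$. Consider a decision list on $M$ disjoint conjunctions of $k$ variables. It has $k^2$ consecutive layers, each containing $9k^2$ nodes of each label. Given $r$ features, Proposition 9 supplies $P$ and a polynomial $P'$ of degree less than $k$ within $\tau=2(N/\sqrt m)^k$ of it.

Let $A$ be the maximum of $|P'|$ over inputs with fewer than $k$ ones. By Möbius inversion, $|P'|\le(2N)^kA$ everywhere. Suppose $A\ge2\tau$. Start from an input $z$ attaining $A$, and process the layers from last to first. At each stage, $z$ satisfies no conjunction in the current layer or an earlier one.

Say $P'(z)=A'>0$; the other sign is symmetric. Choose $j$ random conjunctions labelled true in the current layer, and set their variables to one. The average $u(j)$ of $P'$ is a polynomial of degree less than $k$, with $u(0)=A'$ and $u(1)\le\tau\le A'/2$.

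A polynomial that changes by at least $A'/2$ between 0 and 1, and has absolute value at most $2A'$ on $\{0,\ldots,B\}$, has degree at least $\sqrt B/3$ [17]. Taking $B=9k^2$, we see that some choice of conjunctions doubles $|P'|$. After all the layers we have $|P'|\ge2^{k^2}A$, which is impossible for large $k$.

Thus $A<2\tau$, and $1/(r+1)\le3\tau(2N)^k=6(4N)^{-k}$. Since $|S|=N^{O(k)}$, the claim follows. □

## 4 Discussion and Conclusion

We end by comparing these results with earlier work on polynomial methods.

For disjunctions of conjunctions of literals, Proposition 6 reduces to the approximation of bounded-width DNF used by Klivans and Servedio [14]. Summing over witnesses, with error below the reciprocal of their number, is the idea behind the inclusion of MA in PP [26]. Cutting a tree at weight thresholds is familiar from depth reduction for circuits [25]. What is added here is the weighting of a predicate by the sizes of the spaces it was chosen from. This lets us count witnesses for the heavy quantifiers, enumerate the light parts, and find a gap between the two in any existential rewrite system.

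The case $q=0$ of Proposition 12 is essentially the theorem of Razborov and Sherstov [18]. Amplifying one-sided hardness by a disjunction appears in [21] and [7], and sign-rank bounds for deeper circuits appear in [23]. The use of square nodes in Proposition 10 follows Špalek [24]. The new step is the combination of $q+1$ block sizes, which yields the exact exponent. It also shows that depth alone cannot bound the exponent away from 1, since the construction uses no nested quantifiers.

Several limits should be noted. The lower bounds concern statistical queries, fixed features and proper learning, and they leave room for other algorithms. For single stumps, the point at which savings begin is determined, but I have not shown that the exponent in Proposition 7 is optimal. The algorithm does not cover agnostic learning, negated quantifiers inside a predicate, or recursive transformations such as `foldr`.

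Within these limits, the size of a predicate space overstates the cost of learning from it. A rewrite system describes how its predicates decompose, and a learner can use that description to avoid enumerating them.
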